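# Dimension-free Convergence Rate in Max-Sliced Wasserstein Distance for Markov Processes without Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** F.-Y. Wang obtained dimension-free rates for empirical measures of ergodic Markov processes in the sliced Wasserstein distance, which averages over directions. We show that on a Hilbert space the average can be replaced by the supremum over all directions, taken inside the expectation, and that the ergodicity assumption can be weakened at the same time. No spectral gap, reversibility or minorization is needed. When the semigroup converges from $L^\infty$ to $L^2$ at rate $t^{-b}$, the parametric order holds for $b>\frac12$ instead of $b>1$, and our order is optimal for every $b\ne\frac12$. For the sliced distance on a Banach space we obtain the optimal order for every $b$. The results apply to partially dissipative SPDEs.

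## 1 Introduction

Empirical measures converge slowly in Wasserstein distance when the dimension is large. One remedy is to compare one-dimensional projections. We ask how fast a Markov trajectory approximates all projections of its invariant measure simultaneously. We first fix notation and recall earlier results.

Let $\mathbb B$ be a separable Banach space, $\mathbb S$ the unit sphere of $\mathbb B^*$, and $\nu^\theta:=\nu\circ\theta^{-1}$ for $\theta\in\mathbb S$. Write $\mathscr P_p(\mathbb B)$ for the probability measures with $M_p(\nu):=\nu(\|\cdot\|^p)<\infty$. For $p\ge1$ and a probability measure $\lambda$ on $\mathbb S$, the sliced (SW) and max-sliced (max-SW) Wasserstein distances are
$$\mathbb W_{p,\lambda}(\mu,\nu):=\Big(\int_{\mathbb S}\mathbb W_p(\mu^\theta,\nu^\theta)^p\lambda(d\theta)\Big)^{1/p}\le\ \overline{\mathbb W}_p(\mu,\nu):=\sup_{\theta\in\mathbb S}\mathbb W_p(\mu^\theta,\nu^\theta).$$

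Let $(X_t)_{t\ge0}$ be a jointly measurable Markov process on $\mathbb B$ with semigroup $P_t$ and invariant probability measure $\mu$. It is stationary unless stated otherwise. Put
$$\mu_t:=\frac1t\int_0^t\delta_{X_s}ds,\qquad \tilde\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad H(r):=\mu(\|\cdot\|>r),$$
$$\xi(t):=\sup_{|f|\le1}\|P_tf-\mu(f)\|_{L^2(\mu)}.$$
The function $\xi$ is nonincreasing and at most $1$. Wang [W, Sections 3 and 4] proved that $\mathbb E[\mathbb W_{p,\lambda}(\mu_t,\mu)^{2p}]\le c/t$ under $L^2$-exponential ergodicity if $M_q(\mu)<\infty$ for some $q>2p$. For general ergodic processes and $q>4p$ he proved
$$\mathbb E\big[\mathbb W_{p,\lambda}(\mu_t,\mu)^{2p}\big]\le\frac ct\int_0^t\xi(s)\,ds.\tag{1.1}$$

In infinite dimensions, convergence in $\mathbb W_{p,\lambda}$ does not force every projection to converge [W, Section 2], so estimates in $\overline{\mathbb W}_p$ are substantially stronger. For i.i.d. samples in a Hilbert space, Boedihardjo [Bo] obtained the order $n^{-1/2}$ for $\overline{\mathbb W}_1$, and for $\overline{\mathbb W}_p^p$ when the support is bounded. Han, Rush and Wiesel [HRW] treated unbounded measures, up to logarithms and under spectral decay conditions. These proofs use independence, and [W] points out that the tools of [HRW] are missing for Markov processes. For dependent samples, Dedecker and Merlevède [DM] treated the real line. General empirical process bounds under strong mixing, such as [DKMW], require bracketing entropy bounds, which are not dimension-free here.

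Our main result, Theorem 4.1, states that if $\mathbb B$ is a Hilbert space and $\xi(t)\to0$, then
$$\Big(\mathbb E\big[\overline{\mathbb W}_p(\mu_t,\mu)^{2p}\big]\Big)^{1/2}\le\frac{Cp^24^p}{\sqrt t}\int_0^\infty r^{p-1}\int_0^t\frac{\xi(s)\wedge\sqrt{H(r)}}{\sqrt s}\,ds\,dr,\tag{1.2}$$
with a universal constant $C$. This implies (1.1) with $\overline{\mathbb W}_p$ in place of $\mathbb W_{p,\lambda}$, and it also improves the order. For bounded support and $\xi(t)\le ct^{-b}$, the $2p$-th moments compare as follows.

| | $b<\frac12$ | $b=\frac12$ | $\frac12<b<1$ | $b=1$ | $b>1$ |
|---|---|---|---|---|---|
| SW, by (1.1) | $t^{-b}$ | $t^{-1/2}$ | $t^{-b}$ | $t^{-1}\log t$ | $t^{-1}$ |
| max-SW, Theorem 4.1(1) | $t^{-2b}$ | $t^{-1}\log^2t$ | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ |
| SW, Theorem 4.1(2) | $t^{-2b}$ | $t^{-1}\log t$ | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ |

Example 4.5 attains the last row. So the only order left undecided is the max-SW one at $b=\frac12$, where a factor $\log t$ separates the bounds.

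Section 2 estimates random measures satisfying a Bernstein inequality. Section 3 applies this to exponentially ergodic processes. Section 4 removes the spectral gap by showing that the chain induced on a suitable large set always has one. Section 5 concerns SPDEs.

Throughout, $C$ denotes universal constants, and $\|\cdot\|_q$ is the $L^q$-norm on the probability space at hand.

## 2 Max-SW distance for random measures on Hilbert space

Let $\mathbb H$ be a separable Hilbert space with closed unit ball $U$, and let $\mathscr L$ be the set of $1$-Lipschitz maps $[-1,1]\to[-1,1]$. For a finite signed measure $\nu$ on $U$, define the seminorm
$$|\nu|_*:=\sup_{\phi\in\mathscr L,\ \theta\in U}\Big|\int\phi(\langle\theta,x\rangle)\,\nu(dx)\Big|.$$
The supremum may be restricted to a countable set. We have $|\nu(U)|\le|\nu|_*$, with equality if $\nu\ge0$ or if $\nu$ is a multiple of $\delta_0$. For a kernel $(\chi_y)$ and a measure $N$, write $N\chi:=\int\chi_yN(dy)$.

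**Theorem 2.1.** *Let $(\mathscr Y,\Lambda)$ be a finite measure space and $N$ a random finite measure on $\mathscr Y$ such that*
$$\mathbb E\,e^{N(g)-\Lambda(g)}\le e^{\Lambda(g^2)}\quad\text{for all measurable }|g|\le1.\tag{2.1}$$
*Let $\chi$ be a kernel from $\mathscr Y$ to $U$ with $\chi_y(U)\le1$. Then*
$$\mathbb P\Big(|(N-\Lambda)\chi|_*>C\big(\sqrt{z\Lambda(\mathscr Y)}+z\big)\Big)\le Ce^{-z},\qquad z\ge1.$$

**Remark 2.1.** Chaining jointly over $\phi$ and $\theta$ is as in [Bo], and truncating the links goes back to [O]. Since symmetrization is not available, we control the truncated parts by Gaussian perturbation, a device from [CG, Z].

*Proof.* Restricting $\theta$ to increasing finite-dimensional subspaces, we may assume $\mathbb H=\mathbb R^d$. We may also assume $z=2^{k_0}$. Let $m=2^{k_1}$ be the least power of $2$ not smaller than $z\vee\Lambda(\mathscr Y)$. It suffices to prove the bound $C\sqrt{mz}$ outside an event of probability $Ce^{-z}$. Set
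$$|v|_y:=\Big(\int\langle v,x\rangle^2\chi_y(dx)\Big)^{1/2},\qquad \sigma(v)^2:=\frac1m\Lambda(|v|_\cdot^2),$$
$$a_k(v):=\sqrt{2m2^{-k}}\,\sigma(v)+5m^{1/4}2^{-3k/4}.$$
Then $|v|_y\le\|v\|$, and $\sigma(v)^2=\langle\Sigma v,v\rangle$ for a matrix $\Sigma\ge0$ of trace at most $1$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$.

(a) Fix $k_0\le k\le k_1$ and put $L=2^k$. We claim that, outside an event of probability $e^{-L}$,
$$N\big(\{y:|v|_y>a_k(v)\}\big)\le10L\quad\text{for all }\|v\|\le2.\tag{2.2}$$
For $w\in\mathbb R^d$ let
$$\alpha(w):=\min\{a\ge0:\Lambda(|w|_\cdot>a)\le L\},\qquad B_w:=\{y:|w|_y>\alpha(w)\}.$$
By (2.1), $\mathbb Ee^{N(B_w)}\le e^{2L}$. Let $\gamma_v$ be the law of $v+L^{-1/2}\zeta$. Outside an event of probability $e^{-L}$ we have $\int e^{N(B_w)}\gamma_0(dw)\le e^{3L}$. The relative entropy of $\gamma_v$ with respect to $\gamma_0$ is $L\|v\|^2/2$. So the entropy inequality gives
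$$\int N(B_w)\,\gamma_v(dw)\le5L\quad\text{for all }\|v\|\le2.\tag{2.3}$$

For every $y$ we have $\mathbb E|\zeta|_y^2\le1$ and $\mathbb E|\zeta|_y^4\le3$. Hence, for fixed $y$, with probability at least $\frac12$ both $|\zeta|_y\le2$ and $\Lambda(|\zeta|_\cdot^4)\le12m$. On this event, Markov's inequality under $\Lambda$ and $L\le m$ show that $w=v+L^{-1/2}\zeta$ satisfies
$$\alpha(w)\le\sqrt{2m/L}\,\sigma(v)+L^{-1/2}(24m/L)^{1/4},\qquad |w|_y\ge|v|_y-2m^{1/4}L^{-3/4}.$$
Thus $|v|_y>a_k(v)$ implies $\gamma_v(\{w:y\in B_w\})\ge\frac12$. Now (2.2) follows from (2.3) and Fubini's theorem.

(b) Assume (2.2) for all $k_0\le k\le k_1$, which fails with probability at most $2e^{-z}$. The numbers $a_j(v)$ decrease in $j$, while $2^ja_j(v)$ grows by a factor at least $2^{1/4}$ at each step. Integrating the tail bounds (2.2) and using $|v|_y\le2$, we get
$$N\big((|v|_\cdot-a_k(v))^+\big)\le20z+10\sum_{j=k_0+1}^k2^ja_{j-1}(v)\le C\big(z+2^ka_k(v)\big).$$
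Also $\Lambda((|v|_\cdot-a_k(v))^+)\le m\sigma(v)^2/a_k(v)\le2^ka_k(v)$. Therefore
$$(N+\Lambda)\big((|v|_\cdot-a_k(v))^+\big)\le C\big(z+2^ka_k(v)\big),\qquad\|v\|\le2,\ \ k_0\le k\le k_1.\tag{2.4}$$

(c) The majorizing measure theorem [T, Theorem 2.4.1] gives sets $U_k\subset U$ with at most $2^{2^k}$ points such that, with $\theta_k$ a point of $U_k$ that is $\sigma$-nearest to $\theta$,
$$\sup_{\theta\in U}\sum_{k\ge0}2^{k/2}\sigma(\theta-\theta_k)\le C\,\mathbb E\|\Sigma^{1/2}\zeta\|\le C.\tag{2.5}$$
The class $\mathscr L$ has a uniform $2^{-k}$-net with at most $e^{C2^k}$ elements. Let $\phi_k$ be a nearest element to $\phi$. Define
$$g(y):=\int\phi(\langle\theta,x\rangle)\chi_y(dx),\qquad g_k(y):=\int\phi_k(\langle\theta_k,x\rangle)\chi_y(dx).$$

By (2.1) and a union bound, any fixed family of at most $e^{C2^k}$ functions with $|h|\le1$ and $\Lambda(h^2)\le2^k$ satisfies
$$\max_h|(N-\Lambda)(h)|\le C2^k\quad\text{outside an event of probability }e^{-2^k}.\tag{2.6}$$
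Applied to $h=\sqrt{z/m}\,g_{k_0}$, this gives $|(N-\Lambda)(g_{k_0})|\le C\sqrt{mz}$.

For $k_0<k\le k_1$, put
$$\Delta_k:=g_k-g_{k-1},\qquad v_k:=\theta_k-\theta_{k-1},\qquad b_k:=a_k(v_k)+3\sqrt m\,2^{-3k/2}.$$
Since $|\Delta_k(y)|\le|v_k|_y+3\cdot2^{-k}$ and $2^k\le m$,
$$\Lambda(\Delta_k^2)\le2^kb_k^2,\qquad(|\Delta_k|-b_k)^+\le(|v_k|_\cdot-a_k(v_k))^+.$$
Apply (2.6) to $h=(-1)\vee(\Delta_k/b_k)\wedge1$, and (2.4) to the remainder $\Delta_k-b_kh$. We obtain $|(N-\Lambda)(\Delta_k)|\le C(2^kb_k+z)$, simultaneously for all $\phi,\theta$. By (2.5),
$$\sum_{k=k_0+1}^{k_1}(2^kb_k+z)\le C\sqrt m+Cm^{1/4}\sum_{k\le k_1}2^{k/4}+z\log_2(m/z)\le C\sqrt{mz}.$$

Finally, $|g-g_{k_1}|\le|v|_\cdot+1/m$ for $v=\theta-\theta_{k_1}$, and $ma_{k_1}(v)\le C\sqrt m$ by (2.5). By (2.1), $N(\mathscr Y)\le3m$ outside an event of probability $e^{-m}$. Then (2.4) gives
$$(N+\Lambda)(|g-g_{k_1}|)\le4m\big(a_{k_1}(v)+m^{-1}\big)+C\big(z+ma_{k_1}(v)\big)\le C\sqrt{mz}.$$
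The exceptional events have total probability at most $Ce^{-z}$. ∎

To pass to $\overline{\mathbb W}_p$ we cut the space into shells, as in [FG]. We use Ebralidze's inequality [BL, Proposition 7.4]: for $\nu_1,\nu_2\in\mathscr P_p(\mathbb R)$ with distribution functions $F_1,F_2$,
$$\mathbb W_p(\nu_1,\nu_2)^p\le p2^{p-1}\int_{\mathbb R}|r|^{p-1}|F_1(r)-F_2(r)|\,dr.\tag{2.7}$$

**Proposition 2.2.** *Let $\mu\in\mathscr P_p(\mathbb H)$, let $\hat\mu$ be a random element of $\mathscr P_p(\mathbb H)$, and let $\Psi$ be nondecreasing. Suppose that*
$$\big\||(1_A(\hat\mu-\mu))\circ\Phi^{-1}|_*\big\|_2\le\Psi(\mu(A))$$
*for all Borel sets $A$ and measurable maps $\Phi:\mathbb H\to U$. Then*
$$\big\|\overline{\mathbb W}_p(\hat\mu,\mu)^p\big\|_2\le p^24^p\int_0^\infty r^{p-1}\Psi(H(r))\,dr.$$

*Proof.* For $\nu_1=\hat\mu^\theta$ and $\nu_2=\mu^\theta$, the integral in (2.7) equals $(\hat\mu-\mu)(\psi\circ\theta)$, where
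$$\psi(r)=\int_0^r|s|^{p-1}\operatorname{sgn}(F_2-F_1)(s)\,ds.$$
For $j\in\mathbb Z$, the function $r\mapsto2^{-jp}\psi(2^jr)$ belongs to $\mathscr L$. Let $A_j=\{2^{j-1}<\|\cdot\|\le2^j\}$ and $\Phi_j(x)=2^{-j}x1_{A_j}(x)$. Since $\psi(0)=0$,
$$\overline{\mathbb W}_p(\hat\mu,\mu)^p\le p2^{p-1}\sum_{j\in\mathbb Z}2^{jp}\big|(1_{A_j}(\hat\mu-\mu))\circ\Phi_j^{-1}\big|_*.$$
Take $L^2$-norms and use $\mu(A_j)\le H(2^{j-1})$ and $2^{jp}\le p2^{p+1}\int_{2^{j-2}}^{2^{j-1}}r^{p-1}dr$. ∎

## 3 Application to exponentially ergodic Markov processes

This section treats the following condition from [W]. Its estimates are also the input for Section 4.

$(A)$ There are $c_0\ge1$ and $\kappa_0>0$ such that $\|P_t-\mu\|_{L^2(\mu)\to L^2(\mu)}\le c_0e^{-\kappa_0t}$ for all $t\ge0$.

**Theorem 3.1.** *Assume $(A)$, $\mathbb B=\mathbb H$ and $\mu\in\mathscr P_p(\mathbb H)$. Let $\tau:=\kappa_0^{-1}\log(2c_0)$. Then*
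$$\mathbb E\big[\overline{\mathbb W}_p(\mu_t,\mu)^{2p}\big]\le\frac{Cp^416^p\,\tau}{t}\Big(\int_0^\infty r^{p-1}\sqrt{H(r)}\,dr\Big)^2,\qquad t>0.$$
*The same holds for $\tilde\mu_n$, with $t=n$ and $\lceil\tau\rceil$ in place of $\tau$.*

**Remark 3.1.** The integral is finite if $M_q(\mu)<\infty$ for some $q>2p$. For $p=1$ its finiteness is necessary already for i.i.d. real samples [BGM].

The theorem fails in general Banach spaces. Take $n$ independent uniform points of $\{\pm1\}^d\subset\ell^\infty_d$. As $d\to\infty$, with probability tending to one some coordinate equals $1$ at all of them, and then $\overline{\mathbb W}_1(\tilde\mu_n,\mu)\ge1$.

**Lemma 3.2.** *Let $(Y_i)$ be a stationary Markov chain with marginal $\pi$ and kernel $R$, such that $\sum_{k\ge1}\|R^k-\pi\|_{L^2(\pi)\to L^2(\pi)}\le3$.*

1. *For $f\in L^2(\pi)$,* $\ \big\|\max_{k\le n}|\sum_{i=1}^k(f(Y_i)-\pi(f))|\big\|_2\le C\sqrt{n\pi(f^2)}$.
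2. *Let $\chi$ be a kernel to $U$ with $\chi_y(U)\le1$, and put $u:=\pi(\chi_y\ne0)$ and $S_k:=\sum_{i=1}^k(\chi_{Y_i}-\pi\chi)$. Then* $\ \big\|\max_{k\le n}|S_k|_*\big\|_2\le C\sqrt{nu}$.

*Proof.* (a) The function $g=\sum_{k\ge0}R^k(f-\pi(f))$ has $\|g\|_2\le4\|f\|_2$. The sum in (1) equals
$$\sum_{i=1}^k\big(g(Y_{i+1})-Rg(Y_i)\big)+g(Y_1)-g(Y_{k+1}).$$
Apply Doob's inequality to the martingale, and use $\max_ig(Y_i)^2\le\sum_ig(Y_i)^2$. This proves (1).

(b) We need a Bernstein inequality. Such inequalities are known [Pa], and we include a short proof. Let $\pi(f)=0$, $|f|\le\frac1{16}$ and $h=e^f-1$. Then $|h|\le1.1|f|\le\frac18$ and $0\le\pi(h)\le\pi(f^2)$.

Put $v_0=1$, $v_{j+1}=R((1+h)v_j)$, $m_j=\pi(v_j)$ and $u_j=v_j-m_j$. Then $m_n=\mathbb E\exp\sum_{i=1}^nf(Y_i)$, and
$$u_j=\sum_{i<j}(R^{j-i}-\pi)(hv_i),\qquad m_{j+1}=(1+\pi(h))m_j+\pi(hu_j).$$
Let $\bar m_j=\max_{i\le j}m_i$ and $\bar u_j=\max_{i\le j}\|u_i\|_2$. The first identity gives $\bar u_j\le3\|h\|_2\bar m_j+\frac38\bar u_j$, so $\bar u_j\le5\|h\|_2\bar m_j$. The second then gives $\bar m_{j+1}\le(1+8\pi(f^2))\bar m_j$. Hence $m_n\le e^{8n\pi(f^2)}$.

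Taking $f=(g-\pi(g))/32$ shows that $N=\frac1{32}\sum_{i=1}^k\delta_{Y_i}$ and $\Lambda=\frac k{32}\pi$ satisfy (2.1). So do their restrictions to $\{\chi_y\ne0\}$. By Theorem 2.1,
$$\big\||S_k|_*\big\|_4\le C\sqrt{ku}\quad\text{if }ku\ge1.\tag{3.1}$$

(c) By positivity, $\max_{i\le k}|S_i|_*\le\sum_{i\le k}\chi_{Y_i}(U)+ku$. Together with (1), this proves (2) when $nu\le1$.

Otherwise let $\ell=\lceil1/u\rceil$, so that $\max_{i\le\ell}|S_i|_*\le|S_\ell|_*+4$. Let $J\ge0$ be minimal with $2^J\ell\ge n$. Any interval $[1,k]$ with $k\le n$ splits into at most one dyadic block of each length $2^j\ell$, $0\le j\le J$, and an initial part of a block of length $\ell$. There are $2^{J-j}$ blocks of length $2^j\ell$. By (3.1) and stationarity,
$$\Big\|\max_{k\le n}|S_k|_*\Big\|_4\le C\sum_{j=0}^J2^{(J-j)/4}2^{j/2}\le C2^{J/2}\le C\sqrt{nu}.\qquad∎$$

*Proof of Theorem 3.1.* For a Borel set $A$ and a measurable map $\Phi:\mathbb B\to U$, put $u=\mu(A)$ and $\varepsilon_x=1_A(x)\delta_{\Phi(x)}$. With $Z_k=X_{k\tau}$, define
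$$D_t:=\Big|\int_0^t(\varepsilon_{X_s}-\mu\varepsilon)\,ds\Big|_*,\qquad D_n^Z:=\Big|\sum_{k=1}^n(\varepsilon_{Z_k}-\mu\varepsilon)\Big|_*.\tag{3.2}$$
Split time according to its residue modulo $\tau$. For any $\tau>0$, stationarity and Minkowski's inequality give
$$\|D_t\|_2\le2t\sqrt u,\qquad\|D_t\|_2\le\tau\max_{n\le\lceil t/\tau\rceil}\|D_n^Z\|_2.\tag{3.3}$$
The same bounds hold for sums over integer times when $\tau$ is an integer.

For our choice of $\tau$, the operator $P_\tau-\mu$ has norm at most $\frac12$ on $L^2(\mu)$. So Lemma 3.2 gives $\|D_n^Z\|_2\le C\sqrt{nu}$. Use the first bound in (3.3) for $t<\tau$ and the second for $t\ge\tau$. This yields $\|D_t\|_2\le C\sqrt{t\tau u}$, and Proposition 2.2 finishes the proof. ∎

## 4 Ergodic Markov processes without spectral gap

From now on we only assume $\xi(t)\to0$. For $u\in[0,1]$ define
$$I_t(u):=\int_0^t\frac{\xi(s)\wedge\sqrt u}{\sqrt s}\,ds,\qquad V_t(u):=\int_0^t\big(\xi(s)^2\wedge u\big)\,ds.$$
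Let $F^\theta$ be the distribution function of $\mu^\theta$, and put $u^\theta:=F^\theta(1-F^\theta)$.

**Theorem 4.1.** *Assume $\xi(t)\to0$ and $\mu\in\mathscr P_p(\mathbb B)$. The following hold for all $t>0$.*

1. *If $\mathbb B$ is a Hilbert space, then*
$$\mathbb E\big[\overline{\mathbb W}_p(\mu_t,\mu)^{2p}\big]\le\frac{Cp^416^p}t\Big(\int_0^\infty r^{p-1}I_t(H(r))\,dr\Big)^2.$$
2. *For any $\mathbb B$ and $\lambda$,*
$$\mathbb E\big[\mathbb W_{p,\lambda}(\mu_t,\mu)^{2p}\big]\le\frac{Cp^24^p}t\int_{\mathbb S}\Big(\int_{\mathbb R}|r|^{p-1}\sqrt{V_t(u^\theta(r))}\,dr\Big)^2\lambda(d\theta).$$
3. *If $p=2$ and $\mu^\theta$ has a positive density $\rho_\theta$ on an open interval $J_\theta$ of full measure, then*
$$\mathbb E\big[\mathbb W_2(\mu_t^\theta,\mu^\theta)^2\big]\le\frac Ct\int_{J_\theta}\frac{V_t(u^\theta(r))}{\rho_\theta(r)}\,dr.$$

*The same estimates hold for $\tilde\mu_n$ with $t=n$, if $\xi(s)$ is replaced by $1$ for $s<1$ and by $\xi(\lfloor s\rfloor)$ for $s\ge1$. This version also applies to discrete-time chains.*

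**Remark 4.1.** (a) We have $V_t(u)\le\sqrt u\int_0^t\xi(s)ds$. Writing $I_t(u)^2$ as a double integral and using $I_s(u)\le2\sqrt{su}$ gives $I_t(u)^2\le4\sqrt u\int_0^t\xi(s)ds$. So (2) contains the theorem of [W, Section 4] up to a constant, and (1) gives (1.1) for $\overline{\mathbb W}_p$. Integrating (3) against $\lambda$ gives estimates for $\mathbb W_{2,\lambda}^2$ of the order $t^{-1}$ studied in [W, Section 3.2], with no spectral gap, whenever the integrals stay bounded.

(b) For a single observable, the weight $s^{-1/2}$ appears in the Maxwell–Woodroofe condition [MW]. For reversible processes, (2) follows from the method of [DM], because the covariance at lag $2s$ is then at most $\xi(s)^2$. Without reversibility, the direct covariance bound is only $\xi(s)$.

### 4.1 An induced chain with spectral gap

Let $(Z_k)_{k\in\mathbb Z}$ be a stationary Markov chain on $\mathbb B$ with kernel $P$, marginal $\mu$ and rate $\xi_k:=\|P^k-\mu\|_{L^\infty\to L^2}\to0$. If $F\in L^2$ depends only on $(Z_i)_{i\le j}$, then
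$$\big|\mathbb E[F1_B(Z_{j+k})]-\mu(B)\mathbb EF\big|\le\xi_k\|F\|_2.\tag{4.1}$$
The same bound holds for any event depending on $(Z_i)_{i\ge j+k}$, so the chain is ergodic.

For a set $G$ with $\mu(G)>0$, put $\mu_G=\mu(\cdot\,|G)$, $\mathbb P_G=\mathbb P(\cdot\,|Z_0\in G)$ and $T=\min\{k\ge1:Z_k\in G\}$. Let $\vartheta$ be the shift. We use two standard facts: $\vartheta^T$ preserves $\mathbb P_G$, and Kac's formula
$$\mathbb EF=\mu(G)\,\mathbb E_G\sum_{k=0}^{T-1}F\circ\vartheta^k,\qquad F\ge0.\tag{4.2}$$
In particular the induced kernel $Qf(x):=\mathbb E^x[f(Z_T)]$ on $G$ preserves $\mu_G$.

Inducing on a good set is classical [Y], and restrictions with a spectral gap are used in [ALPW] to derive weak Poincaré inequalities. Here we must construct the set from $\xi_1$ alone. Step (b) below adapts the trimming of expanders [SW].

**Lemma 4.2.** *If $\xi_1\le2^{-8}$, there is a set $G$ with $\mu(G^c)\le\frac1{64}$ and $\|Q-\mu_G\|_{L^2(\mu_G)\to L^2(\mu_G)}\le\frac9{16}$.*

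*Proof.* (a) By the little Grothendieck theorem [Pi, Section 5], there is a positive functional $\omega$ of norm one on $L^\infty(\mu)$ such that
$$\|Pf-\mu(f)\|_2^2\le\tfrac\pi2\,\xi_1^2\,\omega(f^2).$$
By the Yosida–Hewitt decomposition [YH], $\omega=h\mu+\omega_s$, where $h\ge0$, $\mu(h)\le1$, and $\omega_s$ vanishes on sets $E_i$ with $\mu(E_i)\to1$. Apply the inequality to $f1_{E_i}$ and let $i\to\infty$. This gives $\|Pf-\mu(f)\|_2^2\le2\xi_1^2\mu(hf^2)$ for bounded $f$.

Let $B_0=\{h>128\}$. Then $\mu(B_0)\le\frac1{128}$, and
$$\|Pf-\mu(f)\|_2\le\tfrac1{16}\|f\|_2\quad\text{if }f\in L^2(\mu)\text{ vanishes on }B_0.\tag{4.3}$$
By duality, the adjoint $P^*$ satisfies $\|1_{B_0^c}(P^*g-\mu(g))\|_2\le\frac1{16}\|g\|_2$ for all $g\in L^2(\mu)$.

(b) Define $B_{k+1}=B_k\cup\{P^*1_{B_k}>\frac14\}$, and suppose that $\mu(B_k)\le\frac1{64}$. By monotonicity, $P^*1_{B_k}-\mu(B_k)>\frac18$ a.e. on $B_{k+1}\setminus B_0$. Chebyshev's inequality gives $\mu(B_{k+1}\setminus B_0)\le\frac14\mu(B_k)$, hence $\mu(B_{k+1})\le\frac1{64}$. So $G=(\bigcup_kB_k)^c$ satisfies
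$$\mu(G^c)\le\tfrac1{64},\qquad P^*1_{G^c}\le\tfrac14\ \text{ a.e. on }G.$$

(c) Extend functions on $G$ by zero. Write $Qf=1_GPf+Q'f$, where $Q'f(x)=\mathbb E^x[f(Z_T);T\ge2]$. For $f\ge0$, invariance of $\mu_G$ gives
$$\mu(1_GQ'f)=\mu(f)-\mu(1_GPf)=\mu(fP^*1_{G^c})\le\tfrac14\mu(f).$$
Since $(Q'f)^2\le Q'(f^2)$, the norm of $Q'$ is at most $\frac12$. If $\mu_G(f)=0$, then (4.3) yields $\|Qf\|_2\le(\frac1{16}+\frac12)\|f\|_2$. ∎

### 4.2 Proof of Theorem 4.1

We keep the notation $A,\Phi,u,\varepsilon,D_n^Z$ of (3.2).

**Proposition 4.3.** *Assume $\xi_1\le2^{-8}$. Let $\eta_k=\xi_k\wedge\sqrt u$, $J=\lfloor\log_2n\rfloor$ and*
$$\Theta_\beta(u):=\Big(u^{\beta/2}+\sum_{j=0}^J\big(2^{j/2}\eta_{2^j}\big)^\beta\Big)^{1/\beta}.$$
*Then $\|D_n^Z\|_2\le C\sqrt n\,\Theta_\beta(u)$, with $\beta=1$ in general and $\beta=2$ if $\Phi\equiv0$.*

*Proof.* (a) *Excursions.* Take $G$ from Lemma 4.2. Under $\mathbb P_G$, let $\cdots<\sigma_{-1}<\sigma_0=0<\sigma_1<\cdots$ be the visits to $G$, and put $Y_i=(Z_{\sigma_i},\dots,Z_{\sigma_{i+1}})$. This is a stationary Markov chain. Denote its marginal by $\pi$ and its kernel by $R$.

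For $k\ge1$, $R^kF(y)$ is the value of $Q^{k-1}\bar F$ at the endpoint of $y$, where $\bar F(x)=\mathbb E^x[F(Y_0)]$. Hence $\|R^k-\pi\|\le(9/16)^{k-1}$, and Lemma 3.2 applies to $(Y_i)$. Define
$$\chi_{Y_i}:=\sum_{k=\sigma_i}^{\sigma_{i+1}-1}\varepsilon_{Z_k},\qquad L(y):=\chi_y(U).$$
By (4.2), $\pi\chi=\mu\varepsilon/\mu(G)$ and $\pi(L)\le2u$.

(b) *The tail of $L$.* Let $w_k=\mathbb P(Z_0\in A,\ Z_1,\dots,Z_k\notin G)\le u$. Within an excursion, all but at most $k$ of the visits to $A$ are followed by $k$ steps outside $G$. So (4.2) gives
$$\pi\big((L-k)^+\big)\le2w_k.\tag{4.4}$$
Apply (4.1) to the event defining $w_k$ and to $\{Z_{2k}\notin G\}$. This gives $w_{2k}\le\frac1{64}w_k+\xi_k\sqrt{w_k}$. Also $w_{2k}\le w_k\le\sqrt{uw_k}$. Hence $\xi_k$ may be replaced by $\eta_k$, and
$$\sqrt{w_{2k}}\le\tfrac18\sqrt{w_k}+4\eta_k.$$
Put $x_j=\sqrt{2^jw_{2^j}}$. Then $x_0\le\sqrt u$ and $x_{j+1}\le\frac14x_j+6\cdot2^{j/2}\eta_{2^j}$. Together with (4.4), this gives for $\beta=1,2$
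$$\Big(\sum_{j=0}^{J+1}x_j^\beta\Big)^{1/\beta}\le C\Theta_\beta(u),\qquad\pi(L>2^{j+1})\le2\cdot4^{-j}x_j^2.\tag{4.5}$$

Let $M=2^{J+2}>2n$ and $\chi'=\chi1_{\{L\le M\}}$. From (4.4) and (4.5),
$$\|L\wedge M\|_{L^2(\pi)}\le C\Theta_2(u),\tag{4.6}$$
$$|\pi\chi-\pi\chi'|_*=\pi(L1_{\{L>M\}})\le4w_{M/2}\le4\sqrt{w_{M/2}}\le\frac{C\Theta_2(u)}{\sqrt n}.\tag{4.7}$$

(c) *Sums of complete excursions.* Split $\chi'$ over the sets $\{1\le L\le2\}$ and $\{2^{j+1}<L\le2^{j+2}\}$, $0\le j\le J$. Divide each piece by the upper bound of $L$ on it, and apply Lemma 3.2(2). By (4.5), the pieces contribute at most $C\sqrt{nu}$ and $C\sqrt n\,x_j$ respectively. If $\Phi\equiv0$, use Lemma 3.2(1) and (4.6) instead. A backward partial sum is a difference of two forward ones. So in both cases
$$\Big\|\max_{l\le2n}\Big|\sum_{i=1}^l(\chi'_{Y_{-i}}-\pi\chi')\Big|_*\Big\|_{L^2(\mathbb P_G)}\le C\sqrt n\,\Theta_\beta(u).\tag{4.8}$$

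(d) *Return to the original clock.* For $k\le2n$, let $K_k$ be the number of visits to $G$ in $[-k,-1]$. This interval consists of the excursions $Y_{-1},\dots,Y_{-K_k}$, on which $\chi=\chi'$, and possibly a part of one further excursion. That part contains at most $\max_{1\le i\le2n}(L(Y_{-i})\wedge M)$ visits to $A$. By (4.6), this maximum has $L^2$-norm at most $C\sqrt n\,\Theta_2(u)$. Combining this with (4.7), (4.8) and $\Theta_2\le\Theta_1$, we get
$$\Big\|\max_{k\le2n}\Big|\sum_{i=-k}^{-1}\varepsilon_{Z_i}-\frac{K_k}{\mu(G)}\mu\varepsilon\Big|_*\Big\|_{L^2(\mathbb P_G)}\le C\sqrt n\,\Theta_\beta(u).\tag{4.9}$$

The case $A=\mathbb B$, $\Phi\equiv0$ of (4.9) bounds $\max_{k\le2n}|k-K_k/\mu(G)|$ by $C\sqrt n\,\Theta_2(1)$ in $L^2(\mathbb P_G)$. Moreover $|\mu\varepsilon|_*=u$ and $u\Theta_2(1)\le\Theta_2(u)$. So (4.9) remains true with $k$ in place of $K_k/\mu(G)$. Taking the difference of the sums for $k=2n$ and $k=n$, we find that
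$$D:=\Big|\sum_{i=-2n}^{-n-1}(\varepsilon_{Z_i}-\mu\varepsilon)\Big|_*\quad\text{satisfies}\quad\mathbb E[D^2;Z_0\in G]\le Cn\Theta_\beta(u)^2.$$

(e) *Removing the conditioning.* Since $D\le2n$, (4.1) gives
$$\mathbb E[D^2;Z_0\notin G]\le\tfrac1{64}\mathbb E[D^2]+2n\xi_n\|D\|_2.$$
Therefore $\|D\|_2\le C(\sqrt n\,\Theta_\beta(u)+n\xi_n)$. As also $\|D\|_2\le2n\sqrt u$, we may replace $\xi_n$ by $\eta_n$. Finally, $\sqrt n\,\eta_n\le\sqrt2\,\Theta_\beta(u)$, and $D$ has the law of $D_n^Z$. ∎

*Proof of Theorem 4.1.* Let $\eta(s)=\xi(s)\wedge\sqrt u$ and
$$\Gamma_\beta:=\Big(\int_0^t\big(\sqrt s\,\eta(s)\big)^\beta\frac{ds}s\Big)^{1/\beta},$$
so that $\Gamma_1=I_t(u)$ and $\Gamma_2=\sqrt{V_t(u)}$. With $\beta$ as in Proposition 4.3, we claim that
$$\|D_t\|_2\le C\sqrt t\,\Gamma_\beta.\tag{4.10}$$
If $\xi(t)>2^{-8}$, then $\Gamma_\beta\ge2^{-8}\sqrt{tu}$, and the first bound in (3.3) suffices.

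Otherwise take any $\tau\in(0,t]$ with $\xi(\tau)\le2^{-8}$. Apply Proposition 4.3 to a two-sided stationary chain with kernel $P_\tau$ and to $n\le\lceil t/\tau\rceil$. The times $s_j=2^j\tau$ that occur are at most $2t$. By monotonicity of $\eta$,
$$\big(\sqrt{s_j}\,\eta(s_j)\big)^\beta\le C\int_{s_j/4}^{s_j/2}\big(\sqrt s\,\eta(s)\big)^\beta\frac{ds}s.$$
So (3.3) yields $\|D_t\|_2\le C\sqrt t(\sqrt{\tau u}+\Gamma_\beta)$. Let $\tau_0$ be the infimum of the admissible $\tau$. Since $\xi>2^{-8}$ on $(0,\tau_0)$, we have $\sqrt{\tau_0u}\le2^8\Gamma_\beta$. This proves (4.10). In discrete time $\tau_0$ is a positive integer, and we take $\tau=\tau_0$.

Assertion (1) follows from (4.10) and Proposition 2.2.

Next take $\Phi\equiv0$, and apply (4.10) to whichever of $A$ and $A^c$ has smaller measure. This gives
$$\operatorname{Var}(\mu_t(A))\le\frac Ct\,V_t\big(\mu(A)(1-\mu(A))\big).\tag{4.11}$$
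Use (4.11) for $A=\{\theta\le r\}$. Then (2.7), Minkowski's inequality in $r$ and Jensen's inequality in $\theta$ give (2).

For (3), recall from [Pe, Theorem 1] that
$$\mathbb W_2(\nu,\mu^\theta)\le2\sup\big\{|(\nu-\mu^\theta)(f)|:\mu^\theta(|f'|^2)\le1\big\}.$$
Almost surely $\mu_t^\theta(J_\theta)=1$. Let $F_t^\theta$ be the distribution function of $\mu_t^\theta$. Integration by parts and Schwarz's inequality give
$$\mathbb W_2(\mu_t^\theta,\mu^\theta)^2\le4\int_{J_\theta}\frac{(F_t^\theta-F^\theta)^2}{\rho_\theta}\,dr,$$
and (4.11) applies again. ∎

### 4.3 Polynomial rates and sharpness

**Corollary 4.4.** *Let $\mathbb B$ be a Hilbert space and $\xi(t)\le c_1t^{-b}$ for some $b>0$.*

1. *If $b>\frac12$ and $M_q(\mu)<\infty$ for some $q>\frac{4bp}{2b-1}$, then $\mathbb E[\overline{\mathbb W}_p(\mu_t,\mu)^{2p}]\le c/t$. If $\xi$ decays exponentially, any $q>2p$ suffices.*
2. *If $\mu$ is supported in a ball of radius $r_0$ about the origin, the last two rows of the table in Section 1 hold for $t\ge2$.*

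*The constants depend only on $p,b,c_1$ and on $q,M_q(\mu)$ or $r_0$.*

*Proof.* For $b>\frac12$, splitting the integral at $s=u^{-1/(2b)}$ gives $I_t(u)\le cu^{\frac12-\frac1{4b}}$. Now use $H(r)\le1\wedge M_q(\mu)r^{-q}$. In the exponential case take $b$ large. For (2), evaluate $I_t(1)$ and $V_t(1)$, and note that the integrands in Theorem 4.1 vanish for $|r|>r_0$. ∎

**Example 4.5.** Fix $b>0$. On $\{0,1\}\times(0,1]\subset\mathbb R^2$, let $\mu$ be the law of independent coordinates $(x,v)$, with $x$ uniform and $\mu(v\le\delta)=\delta^{2b}$. From $(x,v)$ the process jumps at rate $v$ to a fresh point with law $\nu:=v\mu/\mu(v)$. Then $\xi(t)\le ct^{-b}$, and for $\theta=(1,0)$ and every $p\ge1$,
$$\mathbb E\big[\mathbb W_p(\mu_t^\theta,\mu^\theta)^{2p}\big]\ge\frac1{4et}\int_0^{t/2}\big(1\wedge s^{-2b}\big)\,ds.$$
So the last row of the table is a lower bound for $\overline{\mathbb W}_p$, and for $\mathbb W_{p,\lambda}$ whenever $\lambda(\{\theta\})>0$.

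*Proof.* The process is reversible, with Dirichlet form $\mathscr E(f)=\mu(v(f-\nu(f))^2)$. For $|f|\le1$ and $\delta\in(0,1]$,
$$\operatorname{Var}_\mu(f)\le\delta^{-1}\mathscr E(f)+4\delta^{2b}.$$
Let $y(t)=\operatorname{Var}_\mu(P_tf)$ and choose $\delta=(y/8)^{1/(2b)}$. Then $y'=-2\mathscr E(P_tf)\le-y(y/8)^{1/(2b)}$, whence $y(t)\le ct^{-2b}$.

Next, $\mathbb W_p(\mu_t^\theta,\mu^\theta)^p=|\mu_t(x=1)-\frac12|$. The covariance of the first coordinate at lag $s$ is $\frac14\mu(e^{-sv})\ge\frac1{4e}(1\wedge s^{-2b})$. Integrating it against $2t^{-2}(t-s)\,ds$ over $[0,t/2]$ gives the lower bound. ∎

## 5 Application to SPDEs

Wang [W, Section 5] studies semilinear equations $dX_t=\{b(X_t)-AX_t\}dt+\sigma(X_t)dW_t$ on $\mathbb H$ that have nondegenerate noise and are dissipative only at long distances. Under his conditions $(B_1)$ and $(B_2)$, he shows that $\mu$ has finite moments of all orders and that, for some $c_1,\kappa>0$,
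$$\xi(t)\le c_1e^{-\kappa t},\qquad\mathbb W_1(\nu_1P_t,\nu_2P_t)\le c_1e^{-\kappa t}\,\mathbb W_1(\nu_1,\nu_2).\tag{5.1}$$
These properties suffice to extend his estimates to the max-SW distance. We write $\mathbb E^\nu$ for the expectation with initial law $\nu$.

**Theorem 5.1.** *Let a Markov process on $\mathbb H$ satisfy (5.1), with $M_q(\mu)<\infty$ for all $q$. For each $p\ge1$ there is $c>0$ such that, for $t\ge1$ and $\nu\in\mathscr P_1(\mathbb H)$,*
$$\mathbb E^\mu\big[\overline{\mathbb W}_p(\mu_t,\mu)^{2p}\big]\le\frac ct,\qquad\mathbb E^\nu\big[\overline{\mathbb W}_1(\mu_t,\mu)\big]\le\frac c{\sqrt t}+\frac{c\,\mathbb W_1(\nu,\mu)}t.$$
*The same holds for $\tilde\mu_n$ with $t=n$.*

*Proof.* The first estimate is Corollary 4.4(1).

For the second, choose an integer $\tau$ with $c_1e^{-\kappa\tau}\le\frac12$, and fix $s\in[0,\tau]$. Use measurably chosen optimal couplings [V, Corollary 5.22] at each step to couple $(X_{s+k\tau})_{k\ge0}$ with a stationary chain $(Z_k)$ of kernel $P_\tau$. By (5.1),
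$$\mathbb E\|X_{s+k\tau}-Z_k\|\le c_12^{-k}\,\mathbb W_1(\nu,\mu).$$
Since $\overline{\mathbb W}_1\le\mathbb W_1$, the discrete-time form of Theorem 4.1(1) for $(Z_k)$ gives
$$n\,\mathbb E^\nu\Big[\overline{\mathbb W}_1\Big(\frac1n\sum_{k=0}^{n-1}\delta_{X_{s+k\tau}},\,\mu\Big)\Big]\le c\sqrt n+2c_1\mathbb W_1(\nu,\mu),\qquad n\ge1.$$
Split time by residues modulo $\tau$, as in (3.3), and use the convexity of $\overline{\mathbb W}_1(\cdot,\mu)$. ∎
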